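# The number and size of spurious stable communities in weighted networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The community extraction method of Palowitch, Bhamidi and Nobel searches for *stable communities*: node sets that reproduce themselves under a Benjamini–Hochberg update at level $\alpha$. Their consistency theorem shows that planted communities are stable. We determine how badly the converse fails in homogeneous null networks with $n$ nodes, bounded weights, and average degree $\lambda$ satisfying $(\log n)^2\ll\lambda\ll n$.

For every $\alpha\le1/2$ there are exponentially many stable communities, and we find the exact exponent for relative sizes below an absolute constant. Exponentially many of them attract the search from a linear distance. For all sufficiently small $\alpha$, the largest has size $(q_*(\alpha)+o(1))n$, where $q_*(\alpha)$ is the zero of an explicit function and
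$$q_*(\alpha)\sim e^2\sqrt{2/\pi}\;\alpha\big/\sqrt{\log(1/\alpha)}\qquad(\alpha\to0).$$
In a family of two-block models to which the consistency theorem applies, the same count and maximal size hold for stable communities split evenly between the blocks. The proof combines an analytic second-moment inequality with a rounding theorem that turns approximate fixed points into exact ones.

## 1. Introduction

Testing-based community extraction starts from a node set, tests every node for association with it, and replaces the set by the significant nodes. Wilson et al. (2014) developed this scheme for binary networks. Palowitch, Bhamidi and Nobel (2018), henceforth PBN, extended it to weighted networks through the continuous configuration model. They call the iteration stable community search (SCS), and its fixed points stable communities.

PBN prove that the blocks of a suitable weighted stochastic block model are stable with high probability. One would like a converse: that a large stable community, or at least one with a large basin of attraction, reflects real structure. There are reasons for doubt. Random graphs have partitions of high modularity (Guimerà et al., 2004), and a related extraction method reports communities in simulated Erdős–Rényi graphs (Gibbs et al., 2022). These observations do not tell us how much the multiple-testing correction rules out.

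This paper makes three contributions, in the model of Section 2.

(i) We find the exponential number of stable communities under the null at small linear sizes. For small $\alpha$ we also find their exact maximal density.

(ii) We obtain the same formulas for sets unrelated to the planted partition, in a family of block models with arbitrarily strong fixed signal.

(iii) We prove a rounding theorem for sparse symmetric random matrices. It removes the exceptional nodes that moment and universality arguments leave behind.

### 1.1 Paper organization

Section 2 defines the model and the update. Section 3 states the results and relates them to earlier work. Section 4 discusses their limits. Proofs are in Appendices A–D.

### 1.2 Notation and terminology

A network on $N=\{1,\dots,n\}$ has adjacency matrix $A$ and weight matrix $W$. Their row sums are the degrees $d(u)$ and strengths $s(u)$, with totals $d_T$ and $s_T$. For $B\subseteq N$ put
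$$q_B=|B|/n,\qquad x^B=\mathbf 1_B-q_B\mathbf 1,\qquad \xi^B=x^B/\sqrt{q_B(1-q_B)}.$$
Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$.

The standard normal law, in any dimension, is $\Gamma$. In one dimension its density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. We write $H$ for entropy, $H(q)$ for binary entropy, and $I$ for mutual information. The expression $\mathrm{KL}(Y\mid Y'\,\|\,\Gamma)$ is the average relative entropy, with respect to $\Gamma$, of the conditional law of $Y$ given $Y'$. "Whp" means with probability tending to one as $n\to\infty$.

## 2. Model and update algorithm

### 2.1 Model statement

Let $n$ be even, split $N$ into halves $C_1,C_2$, and fix $a\ge1$. Set $a_{uv}=a$ within a half and $a_{uv}=1$ between halves. Independently for $u\le v$, let
$$\mathbb P(A_{uv}=1)=a_{uv}\lambda/n,\qquad W_{uv}=A_{uv}\,a_{uv}^{-1/2}\,\zeta_{uv},$$
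where the $\zeta_{uv}$ are independent draws from a law $F$.

**Assumption 1.** $F$ is a fixed law on $(0,\infty)$ with mean one and bounded support.

**Assumption 2.** $\lambda/(\log n)^2\to\infty$ and $\lambda/n\to0$.

For $a=1$ this is the continuous configuration model with equal degree and strength parameters. For $a>1$ it is a weighted stochastic block model whose expected weights are $\sqrt a$ times larger within blocks than between them. The factor $a_{uv}^{-1/2}$ makes $\mathbb EW_{uv}^2$ the same for all pairs.

When $a=1$, call every set *uninformative*. When $a>1$, call $B$ uninformative if $|B\cap C_1|=|B\cap C_2|$.

### 2.2 The update

We use PBN's statistic, including its estimated parameters. Define
$$\tilde r_{uv}=\min\Big\{1,\frac{d(u)d(v)}{d_T}\Big\},\quad r_{uv}=\frac{s(u)s(v)}{s_T},\quad f_{uv}=\frac{r_{uv}}{\tilde r_{uv}},\quad \hat\kappa=\frac{\sum_{A_{uv}=1}(W_{uv}-f_{uv})^2}{\sum_{A_{uv}=1}f_{uv}^2},$$
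and
$$Z(u,B)=\frac{\sum_{v\in B}(W_{uv}-r_{uv})}{\big(\sum_{v\in B}r_{uv}f_{uv}(1-\tilde r_{uv}+\hat\kappa)\big)^{1/2}}.$$

The update $U_\alpha(B)$ applies the procedure of Benjamini and Hochberg (1995) to the p-values $\bar\Phi(Z(u,B))$. Explicitly, let $t(q)=\Phi^{-1}(1-\alpha q)$, and let $R$ be the largest $i$ such that at least $i$ scores reach $t(i/n)$. Then $U_\alpha(B)=\{u:Z(u,B)\ge t(R/n)\}$, a set of exactly $R$ nodes.

SCS iterates $U_\alpha$. A nonempty set $B$ is *stable* if $U_\alpha(B)=B$. In that case
$$B=\{u:Z(u,B)\ge t(q_B)\}.\tag{1}$$

## 3. Theoretical results

### 3.1 The number of stable communities

For $y>0$, let $b=b(y)$ solve $b+\varphi(b)/\Phi(b)=y$, and set
$$J(y)=-\log\Phi(b)-(y-b)^2/2.$$
With $\tau=\tau(q)=t(q)/\sqrt{1-q}$, define
$$\Sigma_\alpha(q)=H(q)-\min_{y>0}\left\{\frac{q(\tau+y)^2}{4(1-q)}+qJ(y)+(1-q)J\Big(\frac{\tau+qy}{1-q}\Big)\right\}.\tag{2}$$
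For each $\alpha\le1/2$, this function is positive at all sufficiently small $q$ (Lemma 6).

**Theorem 1.** *There is an absolute constant $q_0>0$ with the following property. Suppose Assumptions 1–2 hold. Fix $a\ge1$, $\alpha\in(0,1/2]$, and a compact interval $\mathcal Q\subset(0,q_0]$ of positive length. Let $\mathcal S$ be the number of uninformative stable communities with $q_B\in\mathcal Q$, and let $\Sigma^*=\max_{\mathcal Q}\Sigma_\alpha$.*

*(a) If $\Sigma^*<0$, then $\mathcal S=0$ whp.*

*(b) If $\Sigma^*>0$, then $n^{-1}\log\mathcal S\to\Sigma^*$ in probability.*

*(c) Let $a=1$ and $\Sigma^*>0$. For each $\eta>0$ there is $c>0$ such that, whp, at least $e^{n(\Sigma^*-\eta)}$ of these communities $B$ have the following property. From every initial set $B'$ with $|B'\triangle B|\le cn$, SCS reaches $B$ within $\log_2n$ updates.*

### 3.2 The largest stable community

**Theorem 2.** *There is an absolute constant $\alpha_0>0$ such that, for $0<\alpha\le\alpha_0$, the function $\Sigma_\alpha$ has a unique zero $q_*(\alpha)$ in $(0,q_0]$. Put $\Sigma_{\max}(\alpha)=\max_{(0,q_0]}\Sigma_\alpha$. For fixed $\alpha\le\alpha_0$ and $a\ge1$, under Assumptions 1–2, whp:*

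- *the largest uninformative stable community has $(q_*(\alpha)+o(1))n$ nodes;*
- *the total number of uninformative stable communities is $\exp\{n(\Sigma_{\max}(\alpha)+o(1))\}$.*

*As $\alpha\to0$,*
$$q_*(\alpha)\sim e^2\sqrt{\frac2\pi}\,\frac{\alpha}{\sqrt{\log(1/\alpha)}},\qquad \Sigma_{\max}(\alpha)\sim\frac{e}{\sqrt{2\pi}}\,\frac{\alpha}{\sqrt{\log(1/\alpha)}}.$$

Thus, for small $\alpha$, the test that rejects this null when some stable community has more than $qn$ nodes has limiting size zero for $q>q_*(\alpha)$. Its limiting size is one for $q<q_*(\alpha)$.

### 3.3 Consequence for consistency

For two blocks with bounded parameters and weights, Theorem 5 of PBN says that both blocks are stable whp if $\lambda/\log n\to\infty$ and $\mathbf H_{11}\mathbf H_{22}>\mathbf H_{12}^2$. Here $\mathbf H$ is the matrix of baseline expected weights. In our model the last condition reads $a>1$.

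**Corollary 3.** *Fix $a>1$ and $\alpha\in(0,1/2]$, and suppose Assumptions 1–2 hold. There is $c>0$, depending only on $\alpha$, such that whp both planted blocks are stable, and so are at least $e^{cn}$ sets of size at least $cn$ that have exactly half their nodes in each block.*

### 3.4 A rounding theorem

Stability constrains every node, whereas our moment calculation leaves a small fraction of nodes uncontrolled. The next theorem closes this gap.

Let $X$ be a symmetric matrix with independent centered entries on and above the diagonal. Suppose that, uniformly in $u,v$,
$$|X_{uv}|=O(\lambda^{-1/2}),\qquad n\operatorname{Var}X_{uv}\to1.\tag{3}$$
Write $z(B)=\Pi X\xi^B$. Let $\mathcal X$ be a deterministic family of $k$-sets, where $k/n\to q\in(0,1)$.

Give each $B\in\mathcal X$ a deterministic target $\mathcal A_B\subseteq\mathbb R^n$. We require a constant $M$ with the following property:

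$(*)$ A vector stays in $\mathcal A_B$ when a coordinate in $B$ is replaced by any value $\ge M$, or a coordinate outside $B$ by any value $\le-M$.

Call $B$ *$(j,\gamma)$-good* if some $w\in\mathcal A_B$ satisfies $|z_u(B)-w_u|\le\gamma$ at all but at most $j$ nodes. Let $\mathcal N(j,\gamma)$ be the number of such $B\in\mathcal X$.

**Theorem 4.** *Assume (3), $(*)$, and $\lambda/(\log n)^2\to\infty$. For all $\varsigma,\eta>0$ there is $\varepsilon>0$ such that, whp,*
$$\mathcal N(\lfloor\varepsilon n\rfloor,0)\ge e^{\varsigma n}\quad\Longrightarrow\quad\mathcal N(0,\eta)\ge e^{-\eta n}\,\mathcal N(\lfloor\varepsilon n\rfloor,0).$$

### 3.5 Connection to local optima and related work

The closest results concern friendly bisections and local optima of spin glasses. Building on Gamarnik and Li (2018), Dandi, Gamarnik and Zdeborová (2023) find a universal threshold for the stability margin, allowing a vanishing fraction of exceptional nodes. Minzer, Sah and Sawhney (2023) obtain it without exceptions for $G(n,1/2)$, using moments accurate to a constant factor and an isoperimetric theorem. Both papers rely on numerical verification of a second-moment optimization. For recent work on spin-glass complexity, see McKenna and Wu (2026).

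Here the sets are small, the null parameters are estimated, and the cutoff depends on all $n$ scores. Our second-moment inequality is proved analytically. Theorem 4 gives solutions without exceptional nodes in sparse weighted networks, from moments known only up to factors $e^{o(n)}$.

Locally optimal Gaussian submatrices were studied by Bhamidi, Dey and Nobel (2017). The replica analysis of Erba et al. (2023) predicts that the submatrix landscape simplifies at small linear sizes, which is also the regime in which our calculation succeeds.

Several tools are borrowed. Boosting a second moment by concentration goes back to Frieze (1990). Dandi et al. apply Lindeberg's method to related stability problems. Lemma 12 is a sparse version of the add-one-constraint estimate for perceptrons (Talagrand, 1999; Xu, 2021; Nakajima and Sun, 2023). Theorem 4 applies that estimate repeatedly to a shrinking, data-dependent set of rows of a symmetric matrix.

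## 4. Discussion

In these models the consistency theorem has no converse, and requiring a large basin of attraction does not restore one under the null. What stability does certify is a bound on size. At small levels, an uninformative stable community has density at most $q_*(\alpha)+o(1)$, and this bound is attained.

The results have four limits.

- We have not computed $q_0$ or $\alpha_0$. Theorem 1 and Corollary 3 cover PBN's default level $0.05$, but we do not claim that Theorem 2 does.
- The degree condition is stronger than PBN's by a factor of $\log n$.
- Heterogeneous degrees and block models with unequal entry variances are not treated.
- We do not show that PBN's initialization enters any of the spurious basins.

## Appendix A. The statistic and the exponent

Let $\omega$ be the second moment of $F$, and put $X=(W-\mathbb EW)/\sqrt{\omega\lambda}$. This matrix satisfies (3).

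**Lemma 5.** *Whp $\|X\mathbf 1\|^2\le2n$. Moreover, whp, uniformly over nodes $u$ and uninformative sets $B$ with $q_B$ bounded away from zero,*
$$Z(u,B)=(1+o(1))\,q_B^{-1/2}(\Pi Xx^B)_u+o(1).$$
*For $q_B<1$, the main term equals $\sqrt{1-q_B}\,z_u(B)$.*

*Proof.* The variable $\|X\mathbf 1\|^2$ has mean at most $n$. Its variance is $O(n)$, since row sums have bounded fourth moments and two rows share just one entry. This gives the first claim.

Let $n\bar p$ and $n\bar w$ be the common expected degree and strength, and let $\bar f=\bar w/\bar p$. Bernstein's inequality gives $d(u)\sim n\bar p$ and $s(u)\sim n\bar w$ uniformly, and also $\sum_{u,v}W_{uv}^2\sim n\omega\lambda$. Hence, uniformly,
$$r_{uv}\sim\bar w,\qquad f_{uv}\sim\bar f,\qquad\tilde r_{uv}\to0,\qquad1+\hat\kappa\sim\omega\lambda/(n\bar w\bar f).$$
The denominator of $Z(u,B)$ is therefore $(1+o(1))\sqrt{q_B\omega\lambda}$.

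The numerator equals $(Wx^B)_u-s(u)\mathbf 1^\top Wx^B/s_T$. For uninformative $B$ we have $(\mathbb EW)x^B=0$. Finally, $ns(u)/s_T\to1$ uniformly and $|\mathbf 1^\top Xx^B|/n\le\sqrt2$. ∎

Let $T_y$ be a normal variable with mean $b(y)$ and variance one, conditioned to be positive. Then $\mathbb ET_y=y$. For any $Y\ge0$ with mean $y$, taking expectations of the log-density ratio gives
$$\mathrm{KL}(Y-y\,\|\,\Gamma)=\mathrm{KL}(Y\,\|\,T_y)+J(y).$$
So $J(y)$ is the least relative entropy of a centered law on $[-y,\infty)$. The exponential law maximizes entropy on the half-line at a given mean, and has variance $y^2$. Therefore
$$0\le J(y)-\log\frac{\sqrt{2\pi}}{ey}\le\frac{y^2}2.\tag{4}$$

From now on $\alpha\le1/2$, and $q_0$ is a sufficiently small absolute constant. Write $t=t(q)$ and $y_0=(\tau+qy)/(1-q)$.

**Lemma 6.** *Let $q\le q_0$. All constants below are absolute.*

*(a) For every $y>0$, we have $b(y_0)\ge\tau$, $0\le y_0-b(y_0)\le2\alpha q\tau$, and $J(y_0)\le2\alpha q$.*

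*(b) A minimizer $y_1$ in (2) satisfies $y_1\le1/2$, $b(y_1)\le0$, and $J(y_1)\le\log\tau+C$.*

*(c) The function $\Sigma_\alpha$ is continuous, and*
$$\frac{\Sigma_\alpha(q)}q=\frac12\log\frac{e^2\sqrt{8/\pi}\,\alpha}{qt}+O(\alpha+qt^2+t^{-2}).$$

*(d) For sufficiently small $\alpha$, the ratio $\Sigma_\alpha(q)/q$ is strictly decreasing on $(0,q_0]$.*

*Proof.* (a) Since $\bar\Phi(\tau)\le\alpha q$, Mills' inequality gives $\varphi(\tau)/\Phi(\tau)\le2\alpha q\tau\le y_0-\tau$. The function $b$ is increasing, so $b(y_0)\ge\tau$. The other bounds follow from $y_0-b=\varphi(b)/\Phi(b)$ and $J\le-\log\Phi(b)$.

(b) Comparison with $y=1/\tau$, using (a) and (4), gives $\tau y_1/2+J(y_1)\le\log\tau+C$. Now use $J\ge0$ and $b(\sqrt{2/\pi})=0$.

(c) Locally in $q$ the minimizer stays in a compact subset of $(0,\infty)$, which gives continuity. By (a) and (4), the minimum in (2), divided by $q$, is
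$$t^2/4+\log\big(t\sqrt{\pi/2}\big)+O(\alpha+qt^2+t^{-2}).$$
For the upper bound take $y=2(1-q)/\tau$. For the lower bound drop the $y^2$ term and minimize. Now substitute $H(q)/q=\log(e/q)+O(q)$ and $\alpha q=(1+O(t^{-2}))\varphi(t)/t$.

(d) Fix $y\le1/2$ and let $\partial=q\,d/dq$. Then $\partial(H(q)/q)=q^{-1}\log(1-q)\le-1$. Since $-1/t\le\partial t\le0$,
$$\partial\frac{(\tau+y)^2}{4(1-q)}\ge-\frac23,\qquad\partial y_0\le Cq\tau.$$
Also $J'(y_0)=b(y_0)-y_0$, so (a) gives
$$\partial\Big(\frac{1-q}qJ(y_0)\Big)\ge-2\alpha-C\alpha q\tau^2\ge-C'\alpha\log(1/\alpha).$$
For small $\alpha$, the ratio $\Sigma_\alpha(q)/q$ is thus a maximum over $y\le1/2$ of functions whose $\partial$-derivative is at most $-1/4$. ∎

## Appendix B. The Gaussian model and universality

Let $G$ be a symmetric Gaussian matrix with independent centered entries, of variance $1/n$ off the diagonal and $2/n$ on it. For $\xi=\xi^B$, the vector $G\xi$ has covariance $\mathrm{Id}+\xi\xi^\top/n$. Its density with respect to $\Gamma$ is
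$$z\mapsto2^{-1/2}\exp\big\{\langle\xi,z\rangle^2/(4n)\big\}.\tag{5}$$

We use an entropy bound of Csiszár (1984). Give each node a fixed label from a finite set and an independent standard normal vector. Given an event $\mathcal E$, consider the label and vector of a uniformly chosen node, conditionally on $\mathcal E$. Then
$$\mathbb P(\mathcal E)\le\exp\{-n\,\mathrm{KL}(\text{vector}\mid\text{label}\,\|\,\Gamma)\}.\tag{6}$$
Indeed, $-\log\mathbb P(\mathcal E)$ is the relative entropy of the conditioned law, and (6) follows by superadditivity and convexity.

If the relative entropies in (6) stay bounded along a sequence, so do the second moments. We may then pass to a weak limit, with convergence of first moments and lower semicontinuity of relative entropy.

### B.1 First moment

**Lemma 7.** *Let $N_\gamma$ count the sets $B$ with $q_B\in\mathcal Q$ for which $z=\Pi G\xi^B$ satisfies, at all but $\sqrt\gamma\,n$ nodes,*
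$$z_u\ge\tau(q_B)-2\gamma\quad(u\in B),\qquad z_u\le\tau(q_B)+2\gamma\quad(u\notin B).$$
*Then $\lim_{\gamma\to0}\limsup_nn^{-1}\log\mathbb EN_\gamma\le\Sigma^*$.*

*Proof.* It suffices to consider sequences with $\gamma_n\to0$ and a single set size, with $q_B\to q$. The average coordinate of $G\xi$ is independent of $\Pi G\xi$ and has variance $1/n$. At the cost of a constant factor, we may require its absolute value to be at most $n^{-1/2}$.

The variable $g=\langle\xi,G\xi\rangle/n$ is normal with variance $2/n$. Discard the event $|g|>C$ for a large $C$, and divide the remaining range into intervals of length $1/n$. By (5) and (6), the exponent is at most
$$H(q)+g^2/4-\mathrm{KL}(z\mid\xi\,\|\,\Gamma)$$
for some limit law with $\mathbb Ez=0$ and $\mathbb E\xi z=g$. Under this law, $z\ge\tau$ when $\xi>0$ and $z\le\tau$ when $\xi<0$.

The two conditional means are $\tau+y$ and $\tau-y_0$ for some $y>0$. Hence $g^2=q(\tau+y)^2/(1-q)$, and the relative entropy is at least $g^2/2+qJ(y)+(1-q)J(y_0)$. The exponent is therefore at most $\Sigma_\alpha(q)$. ∎

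### B.2 Second moment

Fix $q\le q_0$ with $\Sigma_\alpha(q)>0$, and put $L=\log(1/q)$. Let $y_1$ minimize (2), with corresponding value $y_0$. For small $\delta>0$ set
$$\tau_1=\tau+(1-q)\delta/q,\qquad g=\sqrt{q/(1-q)}\,(\tau_1+y_1).$$

Define a law $\mu$ for a pair $(\xi,z)$ with two types.

- Type 1 has probability $q$. Here $\xi=\sqrt{(1-q)/q}$ and $z=\tau_1+T_{y_1}$.
- Type 0 has probability $1-q$. Here $\xi=-\sqrt{q/(1-q)}$ and $z=\tau-\delta-T_{y_0}$.

The residual $r=z-g\xi$ is centered in each type. Call its conditional laws $\varrho_1$ and $\varrho_0$. Put
$$\mathcal J=qJ(y_1)+(1-q)J(y_0),\qquad\Sigma'=H(q)-g^2/4-\mathcal J.$$
Then $\mathrm{KL}(z\mid\xi\,\|\,\Gamma)=g^2/2+\mathcal J$, and $\Sigma'\to\Sigma_\alpha(q)$ as $\delta\to0$. Take $\delta<1$ small enough that $\Sigma'>0$.

We have $qL\le q\tau^2\le g^2<4H(q)$. The density of $\varrho_0$ is at most $\varphi(r-y_0+b(y_0))/\Phi(\tau)$. Lemma 6 therefore gives
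$$qL\le g^2\le5qL,\qquad\mathcal J\le Cq\log L,\qquad\chi^2(\varrho_0\,\|\,\Gamma)\le Cq.\tag{7}$$
Every exponential tilt of a truncated unit-variance normal has variance at most one. So both residual laws satisfy $\mathbb Ee^{\theta r}\le e^{\theta^2/2}$. Consequently
$$\mathrm{KL}(\nu\,\|\,\varrho_i)\ge(\text{mean of }\nu)^2/2\quad\text{for every law }\nu.\tag{8}$$

**Lemma 8.** *Let $(\xi,z)$ and $(\xi',z')$ each have law $\mu$, with $\rho=\mathbb E\xi\xi'<1$. Put*
$$s=\sqrt{1-\rho^2},\qquad\xi^\perp=(\xi'-\rho\xi)/s,\qquad z^\perp=(z'-\rho z)/s.$$
*Suppose $m_1:=\mathbb E\xi z^\perp=\mathbb E\xi^\perp z$, and let $m_2=\mathbb E\xi^\perp z^\perp$. Then*
$$\Psi:=H(\xi,\xi')+\frac{g^2}4+\frac{m_1^2}2+\frac{m_2^2}4-\mathrm{KL}(z,z^\perp\mid\xi,\xi'\,\|\,\Gamma)\le2\Sigma'.$$

*Proof.* We may assume the relative entropy is finite. Constants in this proof are absolute.

Let $r,r'$ be the residuals. The hypothesis says that $c:=\mathbb E\xi'r=\mathbb E\xi r'$. Direct calculation gives
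$$m_1=c/s,\qquad m_2=g-2\rho c/s^2.$$
Let $p_{ij}$ be the probability of the cell in which the types are $(i,j)$, and let $\mathbb E_{ij}$ denote expectation given that cell. We split at a small constant $\rho_0\le1/100$, chosen before $q_0$. Note that $\rho\ge-q/(1-q)\ge-\rho_0$.

*Case 1: $|\rho|\le\rho_0$.* Let $\Delta_{ij}$ be the relative entropy of $(r,r')$ in cell $ij$ with respect to $\varrho_i\otimes\varrho_j$. The density with respect to $\Gamma$ of a standard normal pair with correlation $\rho$ is
$$K(r,r')=s^{-1}\exp\Big\{\frac{2\rho rr'-\rho^2(r^2+r'^2)}{2s^2}\Big\}.$$
Translate $(z,z^\perp)$ by $-g(\xi,\xi^\perp)$ and change variables to $(r,r')$. The relative entropy in $\Psi$ becomes
$$gm_2+2\mathcal J+\sum p_{ij}\Delta_{ij}-\mathbb E\log K.$$
Substituting the values of $m_1$ and $m_2$ gives
$$\Psi-2\Sigma'=-I(\xi;\xi')+\sum p_{ij}\big(\mathbb E_{ij}\log K-\Delta_{ij}\big)+\frac{g\rho c}{s^2}+\frac{(1+\rho^2)c^2}{2s^4}.\tag{9}$$

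In cell $00$, use the entropy variational inequality and Mehler's expansion in normalized Hermite polynomials $h_l$. Since $\varrho_0$ is centered, Parseval's identity and (7) give
$$\mathbb E_{00}\log K-\Delta_{00}\le\log\Big(1+\sum_{l\ge2}\rho^l\Big(\int h_l\,d\varrho_0\Big)^2\Big)\le Cq\rho^2.$$

In the other three cells use $\log K\le\rho^2+\rho rr'/s^2$. Independent residuals satisfy $\mathbb Ee^{\theta rr'}\le(1-\theta^2)^{-1/2}$ for $|\theta|<1$. The variational inequality with $\theta=10\rho/s^2$ gives
$$\mathbb E_{ij}\log K\le\Delta_{ij}/10+C\rho^2.$$
These cells have total probability at most $2q$.

Next, $c\sqrt{q(1-q)}=p_{10}\mathbb E_{10}r'+p_{11}\mathbb E_{11}r'$. By Cauchy–Schwarz,
$$(1-q)c^2\le p_{10}(\mathbb E_{10}r')^2+p_{11}(\mathbb E_{11}r')^2.$$
The same bound holds with $r$ and cells $01,11$. By (8), $\Delta_{ij}\ge\frac12\{(\mathbb E_{ij}r)^2+(\mathbb E_{ij}r')^2\}$. Hence $\sum_{ij\ne00}p_{ij}\Delta_{ij}\ge(1-q)c^2$, and (9) yields
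$$\Psi-2\Sigma'\le-I(\xi;\xi')+Cq\rho^2-0.3c^2+2g|\rho c|\le-I(\xi;\xi')+C_1qL\rho^2.$$

It remains to bound the mutual information. Keeping only the contribution of type 1 gives
$$I(\xi;\xi')\ge q^2\psi\big(\rho(1-q)/q\big),\qquad\psi(x)=(1+x)\log(1+x)-x.$$
For $\rho\le0$, this is at least $\rho^2/8$. For $0<\rho\le\rho_0$, the bound $\psi(x)\ge\frac x2\log(1+x)$ and concavity of the logarithm give
$$I(\xi;\xi')\ge\frac{q\rho^2}{4\rho_0}\log\Big(1+\frac{\rho_0}{2q}\Big)\ge\frac{qL\rho^2}{8\rho_0}.$$
Taking $\rho_0\le1/(8C_1)$, and then $q_0$ small, settles this case.

*Case 2: $\rho_0<\rho<1$.* Put $\varepsilon=1-\rho$, so that $p_{10}=p_{01}=\varepsilon q(1-q)$. Define
$$\bar z^\perp=\mathbb E(z^\perp\mid\xi,\xi'),\qquad\mathcal R=\mathrm{KL}(z^\perp-\bar z^\perp\mid z,\xi,\xi'\,\|\,\Gamma).$$
By the chain rule, the relative entropy in $\Psi$ equals
$$g^2/2+\mathcal J+I(z;\xi'\mid\xi)+\tfrac12\mathbb E(\bar z^\perp)^2+\mathcal R.$$
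Since $\xi$ and $\xi^\perp$ are orthonormal, $\mathbb E(\bar z^\perp)^2\ge m_1^2+m_2^2$. Therefore
$$\Psi-\Sigma'\le H(\xi'\mid\xi)-m_2^2/4-I(z;\xi'\mid\xi)-\mathcal R.\tag{10}$$

We have $c=\mathbb E(\xi'-\xi)r=\varepsilon\sqrt{q(1-q)}\,(\mathbb E_{01}r-\mathbb E_{10}r)$. So (8) gives $I(z;\xi'\mid\xi)\ge c^2/(4\varepsilon)$. Minimizing over $c$,
$$\frac{m_2^2}4+\frac{c^2}{4\varepsilon}\ge\frac{g^2}4\cdot\frac{\varepsilon}{\varepsilon+4\rho^2/(1+\rho)^2}\ge\frac{\varepsilon g^2}4\Big(1+\frac{\rho\varepsilon^2}4\Big).$$
The last step uses $\varepsilon+4\rho^2/(1+\rho)^2=1-\rho\varepsilon^2/(1+\rho)^2$. Also
$$H(\xi'\mid\xi)=qH(\varepsilon(1-q))+(1-q)H(\varepsilon q)\le\varepsilon H(q)+2\varepsilon q\log(e/\varepsilon).$$
Insert these bounds in (10). Using (7) and $\varepsilon\Sigma'\le\Sigma'$, we obtain
$$\Psi-2\Sigma'\le C\varepsilon q\log(eL/\varepsilon)-\rho_0\varepsilon^3qL/16-\mathcal R.\tag{11}$$
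If $\varepsilon\ge L^{-1/4}$, the second term dominates the first for small $q_0$.

Suppose $\varepsilon<L^{-1/4}$. Set $Y=z-\tau_1$ and $Y'=z'-\tau_1$. In type 1 each has the law of $T_{y_1}$. Because $b(y_1)\le0$, this law is stochastically smaller than a standard half-normal. Equality of the marginals gives
$$p_{11}\mathbb E_{11}(Y'-Y)\le p_{10}\mathbb E_{10}Y\le\sqrt{p_{10}q}\le q\sqrt\varepsilon.$$
Since $p_{11}\ge q/2$, we get $\mathbb E_{11}(Y'-Y)\le2\sqrt\varepsilon$. Likewise $\mathbb E_{11}Y\le2$.

The part of cell $11$ where $Y\le\sqrt\varepsilon$ has probability at least $q(2\Phi(\sqrt\varepsilon)-1)-q\varepsilon\ge q\sqrt\varepsilon/2$. On that event,
$$s(z^\perp-\bar z^\perp)=Y'-\rho Y-\mathbb E_{11}(Y'-Y)-\varepsilon\mathbb E_{11}Y\ge-5\sqrt\varepsilon\ge-5s.$$
A law supported on $[-5,\infty)$ has relative entropy at least $-\log\Phi(5)$. Thus $\mathcal R\ge q\sqrt\varepsilon/C$. This dominates the first term of (11), because $L<\varepsilon^{-4}$ and $\varepsilon$ is small. ∎

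Let $\mathcal X$ be the family of uninformative sets of an even size $k$, where $k/n\to q$. Then $|\mathcal X|=e^{nH(q)+o(n)}$.

**Lemma 9.** *There is a sequence $\eta_n\to0$ for which the following holds with probability at least $e^{-o(n)}$. For at least $e^{n\Sigma'-o(n)}$ sets $B\in\mathcal X$, the empirical law of $(\xi^B_u,(G\xi^B)_u)_{u\in N}$ is within Wasserstein-1 distance $\eta_n$ of $\mu$.*

*Proof.* Let $Q$ count these sets. If $\eta_n\to0$ slowly enough, independent coordinates drawn from the conditional laws of $\mu$ meet the condition whp. A change of measure, the law of large numbers and (5) give $\mathbb EQ\ge e^{n\Sigma'-o(n)}$.

To bound $\mathbb EQ^2$ it suffices to treat one overlap at a time, along a subsequence on which $\langle\xi^B,\xi^{B'}\rangle/n\to\rho$. If $\rho=1$, each $B$ has only $e^{o(n)}$ partners. The contribution is then at most $e^{o(n)}\mathbb EQ$.

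Suppose $\rho<1$. Orthogonalize $\xi^B,\xi^{B'}$ to vectors $\xi,\xi^\perp$ of squared norm $n$. Put
$$z=G\xi,\qquad z^\perp=G\xi^\perp+\zeta\xi/\sqrt n,$$
where $\zeta$ is an independent standard normal. Requiring $|\zeta|\le1$ costs a constant factor. By orthogonal invariance, the density of $(z,z^\perp)$ with respect to $\Gamma$ is at most
$$\exp\Big\{\frac{\langle\xi,z\rangle^2}{4n}+\frac{\langle\xi,z^\perp\rangle^2}{2n}+\frac{\langle\xi^\perp,z^\perp\rangle^2}{4n}\Big\}.$$
Symmetry of $G$ gives $|\langle\xi,z^\perp\rangle-\langle\xi^\perp,z\rangle|\le\sqrt n$.

When both sets are counted, these inner products are $O(n)$. Fix each to within one, apply (6), and pass to a limit. The limit law satisfies the hypotheses of Lemma 8. Including the number of pairs, the exponent is at most $\Psi\le2\Sigma'$.

Hence $\mathbb EQ^2\le e^{o(n)}(\mathbb EQ)^2$, and the Paley–Zygmund inequality completes the proof. ∎

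### B.3 Transfer to the network

Consider a deterministic family of sets whose densities lie in a compact subset of $(0,1)$. For each $B$ in it, let $f_B:\{0,1\}\times\mathbb R\to\mathbb R^m$. Suppose $m$ is fixed, and that these functions and their first three derivatives are uniformly bounded. Define
$$e(B)=\Big\|\frac1n\sum_uf_B\big(\mathbf 1_B(u),(\Pi X\xi^B)_u\big)\Big\|^2,\qquad\Lambda_\beta(X)=\frac1n\log\sum_Be^{-\beta ne(B)}.$$

**Lemma 10.** *For fixed $\beta$, we have $\Lambda_\beta(X)-\mathbb E\Lambda_\beta(G)\to0$ in probability. Also $\mathbb P(|\Lambda_\beta(G)-\mathbb E\Lambda_\beta(G)|>\eta)\le2e^{-c\eta^2n}$ for some $c>0$ and all $\eta>0$.*

*Proof.* The derivative of $\Pi X\xi^B$ with respect to one independent entry has bounded $\ell^1$ norm. So the first three derivatives of $ne(B)$ in that entry are bounded, and hence so are those of $n\Lambda_\beta$. Lindeberg replacement (Chatterjee, 2006) bounds $|\mathbb E\Lambda_\beta(X)-\mathbb E\Lambda_\beta(G)|$ by
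$$\frac Cn\sum_{u\le v}\big(|\operatorname{Var}X_{uv}-\operatorname{Var}G_{uv}|+\mathbb E|X_{uv}|^3+\mathbb E|G_{uv}|^3\big)=o(1).$$
The Efron–Stein inequality gives $\operatorname{Var}\Lambda_\beta(X)=O(1/n)$. Gaussian concentration gives the last claim. ∎

## Appendix C. Proof of Theorem 4 and supporting lemmas

Here an *alphabet* is a deterministic pair of reals converging to two distinct finite limits. Constants may depend on the alphabet, on (3), and on $\varsigma$. Let $X^V$ be $X$ with the rows and columns in $V$ set to zero.

**Lemma 11.** *There are $C,\varepsilon_0>0$ such that, with $\gamma_j=C\{(j/n)^{1/5}+\lambda^{-1/2}\}$, the following hold whp for all $V$ with $1\le j=|V|\le\varepsilon_0n$.*

*(a) If $\chi$ has alphabet values on $V$ and is zero elsewhere, then $|(X\chi)_u|>\gamma_j$ for at most $j/4$ nodes $u$.*

*(b) If $x$ has alphabet values on $N$, then $|\mathbf 1^\top(X-X^V)x|\le n\gamma_j$.*

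*Proof.* Put $\epsilon=j/n$. For (a), write $X$ as the sum of its upper and strictly lower triangular parts. For either part, the coordinates of its product with $\chi$ are independent. Each has variance $O(\epsilon)$ and summands of size $O(\lambda^{-1/2})$.

Each coordinate exceeds $\gamma_j/2$ in absolute value with probability at most $\epsilon^{30}$. Indeed, if $\epsilon>\lambda^{-2}$, Bernstein's inequality gives the bound $2\exp(-c\epsilon^{-1/20})$. If $\epsilon\le\lambda^{-2}$, Bennett's inequality gives $2(\epsilon\lambda)^{100}\le2\epsilon^{50}$, once $C$ is large.

So more than $j/8$ coordinates exceed $\gamma_j/2$ with probability at most $(8e\epsilon^{29})^{j/8}\le\epsilon^{3j}$. There are at most $(2e/\epsilon)^j\le\epsilon^{-2j}$ pairs $(V,\chi)$. Since $\sum_{1\le j\le\varepsilon_0n}(j/n)^j\to0$, part (a) follows.

The sum in (b) has variance $O(j)$. By Bernstein's inequality, it exceeds $C(\sqrt{jn}+n/\sqrt\lambda)$ with probability at most $2e^{-2n}$. There are at most $4^n$ pairs $(V,x)$. ∎

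**Lemma 12.** *For $\varsigma>0$ there is $C$ such that the following holds for large $n$. Let $Y$ have at most $n$ independent centered coordinates satisfying (3). Let $\mathcal F$ be a fixed family of at least $e^{\varsigma n}$ alphabet vectors of the same length. If $C\le h\le30\log n$, then with probability at least $1-e^{-h}$, at least a fraction $e^{-Ch}$ of the vectors $x\in\mathcal F$ satisfy $\langle Y,x\rangle\ge\sqrt h/C$.*

*Proof.* Let $\theta$ be a large constant multiple of $\sqrt h$, so that $\theta/\sqrt\lambda\to0$. Let $e^f$ be the average of $e^{\theta\langle Y,x\rangle}$ over $\mathcal F$.

Reveal the coordinates of $Y$ one at a time. Start with the uniform law on $\mathcal F$, and tilt it by $e^{\theta Y_vx_v}$ whenever $Y_v$ is revealed. Since $\theta\|Y\|_1=o(n)$ deterministically, every tilted law has entropy at least $\varsigma n/2$.

During the first $\lfloor\varsigma n/4\rfloor$ steps, subadditivity provides an unrevealed $v$ such that $x_v$ has entropy at least $\varsigma/4$. Its variance is then at least a constant $c_0>0$. Reveal such a coordinate next. After these steps, use any order.

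The increments of the log-normalizer sum to $f$. Each is $\ell(\theta Y_v)$, where $\ell$ is the current log-moment generating function of $x_v$. Near zero,
$$\ell(y)\ge\ell'(0)y+\ell''(0)y^2/4,\qquad|\ell(y)|\le C|y|.$$
Thus every increment is $o(1)$, has nonnegative conditional mean, and has conditional second moment at most $C\theta^2/n$. The first $\lfloor\varsigma n/4\rfloor$ have conditional mean at least $c_0\theta^2/(8n)$.

Apply $e^{-y}\le1-y+y^2$ at each step. For $0<\gamma\le1$ this gives
$$\mathbb Ee^{-\gamma f}\le\exp(-\gamma c_1\theta^2+C\gamma^2\theta^2)$$
with $c_1>0$. Taking $\gamma$ to be a small constant shows that $f\ge c_1\theta^2/4$, except with probability $e^{-c_2\theta^2}$.

By Markov's inequality, the average of $e^{2\theta\langle Y,x\rangle}$ over $\mathcal F$ is at most $e^{C\theta^2}$, except with probability $e^{-\theta^2}$. Now apply the Paley–Zygmund inequality on $\mathcal F$. At least a fraction $e^{-C\theta^2}/4$ of the vectors satisfy $e^{\theta\langle Y,x\rangle}\ge e^f/2$. These vectors have $\langle Y,x\rangle\ge c_1\theta/8$. ∎

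### C.1 Completing the proof of Theorem 4

The alphabet consists of the two values taken by $\xi^B$. Put $j_i=\lfloor\varepsilon n/2^i\rfloor$, $\eta_0=0$, and $\eta_{i+1}=\eta_i+4\gamma_{j_i}$. We show that for small $\varepsilon$, whp, every $i$ with $j_i\ge1$ satisfies
$$\mathcal N(j_i,\eta_i)\ge e^{\varsigma n/2}\quad\Longrightarrow\quad\mathcal N(j_{i+1},\eta_{i+1})\ge(j_i/n)^{Cj_i}\,\mathcal N(j_i,\eta_i).\tag{12}$$
Here $C$ does not depend on $\varepsilon$.

This suffices. By the time $j_i=0$, the count has fallen by a factor of at most $\exp\{O(n\varepsilon\log(1/\varepsilon))\}$. The tolerance has grown to $O(\varepsilon^{1/5}+\lambda^{-1/2}\log n)$.

*Step 1: families that do not depend on the rows being repaired.* Fix $i$, and write $j=j_i$ and $\gamma=\gamma_j\le1$. Consider a triple $(V,\chi,D)$, where $|V|=j$, $\chi$ is an alphabet pattern on $V$, and $|D|\le j/4$.

Let $\mathcal F(V,\chi,D)$ consist of the sets $B\in\mathcal X$ such that $\xi^B=\chi$ on $V$ and some $w\in\mathcal A_B$ satisfies
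$$|(\Pi X^V\xi^B)_u-w_u|\le\eta_i+2\gamma\qquad\text{for all }u\notin V\cup D.$$
This family depends only on $X^V$. The rows $(X_{uv})_{v\notin V}$, for $u\in V$, are independent of $X^V$ and of one another.

*Step 2: imposing those rows.* If the family has at least $e^{\varsigma n/4}$ members, process the nodes $u\in V$ in order. Call $u$ *successful* if at least a fraction $(j/n)^{C'}$ of the current family satisfies
$$\operatorname{sign}(\chi_u)\sum_{v\notin V}X_{uv}\xi_v^B\ge M+3.$$
In that case keep only these members. Otherwise leave the family unchanged.

Choose $C'$ by Lemma 12, with entropy rate $\varsigma/8$ and $h=30\log(n/j)$. For small $\varepsilon$ the family always retains $e^{\varsigma n/8}$ members, and these are distinct outside $V$. Also $h$ is large enough for the lemma to reach the level $M+3$. Each node therefore fails with conditional probability at most $(j/n)^{30}$.

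More than $j/4$ nodes fail with probability at most $2^j(j/n)^{7.5j}$. There are at most $2^j(en/j)^{2j}$ triples. By a union bound, whp at most $j/4$ nodes fail, simultaneously for all triples and all $i$.

*Step 3: choosing the triple.* Assume this event, the conclusions of Lemma 11, and $\|X\mathbf 1\|^2\le2n$. The last holds whp by the argument in Lemma 5.

By pigeonhole, at least $(2en/j)^{-j}\mathcal N(j,\eta_i)$ good sets have their exceptions inside a common $V$ and share a pattern $\chi$ on it. Put $D=\{u:|(X\chi)_u|>\gamma\}$, so that $|D|\le j/4$. For every $B$ with this pattern, Lemma 11 gives
$$|z_u(B)-(\Pi X^V\xi^B)_u|\le2\gamma\qquad(u\notin V\cup D).\tag{13}$$
All these good sets therefore lie in $\mathcal F(V,\chi,D)$, which is large enough for Step 2.

Let $B$ survive Step 2, with target vector $w$. By (13), $z(B)$ is within $\eta_i+4\gamma$ of $w$ outside $V\cup D$. At a successful node $u\in V\setminus D$,
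$$\operatorname{sign}(\chi_u)\,z_u(B)\ge M+3-\gamma-\sqrt2\ge M.$$
By $(*)$, we may replace $w_u$ by $z_u(B)$ at each such node. Only $D$ and the failed nodes remain exceptional. They number at most $\lfloor j/2\rfloor=j_{i+1}$, which proves (12). ∎

## Appendix D. Proofs of Theorems 1–2 and Corollary 3

Take $q,\delta,\mu,k,\mathcal X$ as in Section B.2. Let $\mathcal A_B$ consist of the vectors $w$ such that $w_u\ge\tau_1$ for all $u\in B$ and
$$\#\{u\notin B:w_u\ge x\}\le n\,\mathbb P(\tau-\delta-T_{y_0}\ge x)\qquad\text{for all }x\ge-1.$$
Property $(*)$ holds with $M=\tau_1+2$. The next lemma checks that the step-up rule selects the intended cutoff.

**Lemma 13.** *There is $c_*>0$ such that the following holds for large $n$. Let $B\in\mathcal X$ and $w\in\mathcal A_B$. Suppose a score vector $Z$ satisfies*
$$|Z_u-\sqrt{1-q}\,w_u|\le c_*(1+|w_u|)$$
*outside a set of $j\le c_*n$ nodes. Then its Benjamini–Hochberg rejection set agrees with $B$ outside those nodes.*

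*Proof.* Call the other nodes regular, and take $c_*$ small. Regular nodes in $B$ have $Z_u\ge t+\delta/2$. A regular node outside $B$ with $Z_u\ge0$ has $-1\le w_u\le\tau-\delta$, and so
$$Z_u\le\sqrt{1-q}\,(w_u+\delta)-\delta/2\le t-\delta/2.$$

Since $b(y_0)\ge\tau$, the density of $\sqrt{1-q}\,(\tau-T_{y_0})$ is at most $\frac32\varphi$ on $[0,t]$. It vanishes above $t$. For $x\ge0$, the number of regular nodes outside $B$ with $Z_u\ge x$ is thus at most
$$\tfrac32n\big(\bar\Phi(x+\delta/2)-\alpha q\big)_+\le\tfrac32\big(n\bar\Phi(x)-\alpha k\big)_+.$$
The last inequality uses $k/n\to q$.

Take $x=t(i/n)$, which is nonnegative because $\alpha\le1/2$. If $i>k+4j$, at most $k+j+\frac34(i-k)<i$ scores reach this level. Hence $R\le k+4j$.

For $|i-k|\le4j$ we have $|t(i/n)-t|<\delta/2$. It follows that $R\ge k-j$, and that the cutoff $t(R/n)$ classifies every regular node correctly. ∎

### D.1 Proof of Theorem 1

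*Upper bound.* Fix $\gamma>0$, and apply Lemma 10 to all sets with $q_B\in\mathcal Q$. The correct side of $\tau(q_B)$ is above it for nodes in $B$, and below it for the others. Choose a smooth $f_B$ with values in $[0,1]$ that is zero within $\gamma$ of the correct side and one at distance more than $2\gamma$ from it.

By (1) and Lemma 5, whp every uninformative stable set in this family has $e(B)=0$. Thus $\mathcal S\le e^{n\Lambda_\beta(X)}$. Jensen's inequality gives
$$\mathbb E\Lambda_\beta(G)\le n^{-1}\log\big(\mathbb EN_\gamma+2^ne^{-\beta\gamma n}\big).$$
Choose $\gamma$ small and then $\beta$ large. Lemmas 7 and 10 show that $\mathcal S\le e^{n(\Sigma^*+\eta)}$ whp, for every $\eta>0$. This proves (a) and the upper bound in (b).

*Lower bound.* Let $q\in\mathcal Q$ attain $\Sigma^*>0$, and choose $k$ with $k/n\in\mathcal Q$. Choose $\delta$ so that $\Sigma'>\max\{0,\Sigma^*-\eta/3\}$. Let $\varepsilon$ be given by Theorem 4, with entropy rate $\Sigma'/2$ and tolerance $\min\{\eta/3,c_*/4\}$.

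The two conditional distribution functions of $\mu$ are continuous. We can therefore choose finitely many smooth test functions, centered under $\mu$, and a number $\gamma>0$ with the following property. If $e(B)\le\gamma$, then the empirical distribution functions of $z(B)$ on $B$ and on $N\setminus B$ are uniformly within $\varepsilon/3$ of those of $\mu$.

Any such $B$ is $(\lfloor\varepsilon n\rfloor,0)$-good. To obtain a vector in $\mathcal A_B$, move the coordinates in $B$ that lie below $\tau_1$ to $M$. Then move the $\lceil\varepsilon n/3\rceil$ largest coordinates outside $B$ to $-M$.

Apply Lemma 10 to $\mathcal X$ with these test functions and $\beta=1/\gamma$. For the matrix $G$, the sets of Lemma 9 have $e(B)=o(1)$, because the average coordinate of $G\xi^B$ is $o(1)$. So $\Lambda_\beta(G)\ge\Sigma'-o(1)$ with probability at least $e^{-o(n)}$. Concentration forces $\mathbb E\Lambda_\beta(G)\ge\Sigma'-o(1)$, and hence $\Lambda_\beta(X)\ge\Sigma'-o(1)$ whp.

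Sets with $e(B)>\gamma$ contribute at most $2^ne^{-n}$ to the sum defining $\Lambda_\beta$. Therefore $\mathcal N(\lfloor\varepsilon n\rfloor,0)\ge e^{n\Sigma'-o(n)}$ whp. Theorem 4 now supplies at least $e^{n(\Sigma^*-\eta)}$ sets that are $(0,c_*/4)$-good. Each is stable by Lemma 5 and Lemma 13 with $j=0$. This proves (b).

*Attraction.* Let $a=1$, let $B$ be one of these sets, and let $1\le j=|B'\triangle B|\le cn$. With $\chi=\mathbf 1_{B'}-\mathbf 1_B$,
$$\Pi Xx^{B'}-\Pi Xx^B=X\chi-\frac{\mathbf 1^\top X\chi}n\,\mathbf 1-(q_{B'}-q_B)\,\Pi X\mathbf 1.$$
By Lemma 11 with alphabet $\{\pm1\}$, the first term exceeds $\gamma_j$ in absolute value at no more than $j/4$ nodes. The entries of the second are at most $\sqrt{2j/n}$ in absolute value. The third has squared norm at most $2j^2/n$, so it exceeds $\sqrt{8j/n}$ at no more than $j/4$ nodes.

Since $a=1$, Lemma 5 applies to $B'$. For small $c$, the scores $Z(\cdot,B')$ therefore satisfy the hypothesis of Lemma 13 with at most $j/2$ exceptions. Thus $|U_\alpha(B')\triangle B|\le j/2$. Iterating proves (c). ∎

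### D.2 Proof of Theorem 2 and Corollary 3

Put $\ell=\sqrt{\log(1/\alpha)}$ and $x_*=e^2\sqrt{2/\pi}$, and write $q=x\alpha/\ell$. As $\alpha\to0$ we have $t\sim2\ell$, uniformly for $x$ in compact subsets of $(0,\infty)$. Lemma 6(c) gives
$$\Sigma_\alpha(q)=\frac\alpha\ell\Big(\frac x2\log\frac{x_*}x+o(1)\Big).$$
Together with Lemma 6(d), this proves that $q_*$ exists, is unique, and satisfies $q_*\sim x_*\alpha/\ell$. The function $\Sigma_\alpha$ is positive below $q_*$ and negative on $(q_*,q_0]$.

For $x\le1$ we have $t\ge\ell$, so Lemma 6(c) also gives $\Sigma_\alpha(q)\le(\alpha/\ell)(x/2)\log(C/x)$. Values of $x$ near zero therefore do not affect the maximum. Maximizing at $x=x_*/e$ gives $\Sigma_{\max}\sim x_*\alpha/(2e\ell)$.

It remains to exclude large sets. Bernstein's inequality and a union bound show that, whp, $\langle x^B,Xx^B\rangle\le3n$ for all $B$. On the other hand, suppose $B$ is uninformative and stable with $q_B>q_0$. Then (1) and Lemma 5 give
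$$\langle x^B,Xx^B\rangle=\sum_{u\in B}(\Pi Xx^B)_u\ge(1-o(1))\,nq_0^{3/2}\,\Phi^{-1}(1-\alpha).$$
For small $\alpha_0$, these bounds are incompatible.

Theorem 1, applied to intervals on either side of $q_*$, now gives the maximal size. It also gives the total count, since there are at most $e^{nH(\epsilon)}$ sets of size below $\epsilon n$, and $\epsilon$ is arbitrary. This proves Theorem 2.

For Corollary 3, fix $\alpha\le1/2$. Lemma 6(c) shows that $\Sigma_\alpha(q)>0$ for small $q$. Apply Theorem 1(b) to an interval of such $q$, together with Theorem 5 of PBN. ∎
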